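# Undecidable Convergence of Polynomial Robust Counterparts for Input-Affine Systems with State-Dependent Input Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust counterparts remove the input from the Lie constraint of an input-affine system, which shrinks the associated sum-of-squares programs. Miller and Sznaier justify polynomial multipliers when the matrices describing the input set are constant, and ask how far this hypothesis can be relaxed. For polynomial data satisfying compactness and dual regularity conditions, we prove that constant rank is enough for the peak estimation hierarchy to converge. We then show that either of two small changes makes convergence undecidable, with the dimensions and the degree of the data fixed.

The first change is a running reward that is linear in the input, over a polytope arbitrarily close to the unit box. The first feasible order is then exactly $\lceil (D+1)/2\rceil$, where $D\geq 1$ is the least coordinate sum of a natural solution of a prescribed Diophantine equation. The second change is one projection variable whose coefficients vanish on a subspace. The resulting peak estimation problem has an exact certificate with an affine auxiliary function and a rational multiplier with no poles on the state set. Its hierarchy nevertheless returns the trivial bound in every degree up to $D$, and converges to the peak exactly when the equation is solvable.

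## 1 Introduction

The systems in this paper are input-affine, with an input set that may depend on $y=(t,x)$:

$$\dot x=f_0(y)+F(y)w,\qquad w\in W(y)=\{w\in\mathbb R^L\mid \exists\lambda\in\mathbb R^q:\ A(y)w+G(y)\lambda+e(y)\in K\}.\tag{1}$$

Bounds on trajectories are certified by an auxiliary function $v(y)$ whose Lie derivative satisfies an inequality for every admissible input. Conic duality replaces the quantifier over $w$ by a multiplier $\zeta(y)$. Taking $v$ and $\zeta$ to be polynomials of increasing degree gives a hierarchy of semidefinite programs whose Gram matrices are indexed by monomials in $y$ alone.

This elimination was used for boxes in [2, 3] and extended to semidefinite representable sets by Miller and Sznaier [1]. Their polynomial approximation result assumes that $(A,G)$ is constant (Assumption A6′), and their conclusion poses the relaxation of A6′ as an open direction.

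The closest later result is the restricted-multiplier Positivstellensatz of Wang [4], which allows polynomially varying constraints. Its hypothesis forces $H=[A\ \ G]$ to have full column rank at every *complex* point (Remark 1). Both works find a multiplier for a given $v$. The hierarchy chooses $v$ and $\zeta$ together, and this freedom drives both our positive and our negative results.

Deciding finite convergence of Lasserre's hierarchy is NP-hard [5], and Lyapunov stability of polynomial vector fields is undecidable [6]. Here the undecidable property is asymptotic convergence, and the dynamics are integrators on a short horizon.

Two ingredients come from earlier work. Euler operators turn Diophantine equations into linear partial differential equations, as in Denef and Lipshitz [7] and Abramov and Petkovšek [8]. Monomial equations separate pointwise, continuous and polynomial solvability, as in [9, 10]. The new step is to realize a whole system of Euler equations through the gradient of one scalar function and an input polytope with affine coefficients.

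For a concrete instance, consider the system of Section 6.1. It has six states, nine inputs and eighteen input inequalities, and its input set can be placed arbitrarily close to $[-1,1]^9$. Before elimination, a finite bound is certified at order 3. After elimination, the program is infeasible through order 16761 and feasible at order 16762.

Under Assumptions B1–B3 of Section 2, the contributions are:

- **Constant rank.** If $H$ has constant rank on the real time-state set, the hierarchy either converges or is infeasible at every order. For peak estimation it always converges (Theorem 3.1).
- **Running rewards.** With a reward linear in the input, the first feasible order encodes the least solution of a Diophantine equation, even for affine perturbations of a box (Theorem 5.1).
- **Varying rank.** If the rank drops by one on a subspace, convergence of peak estimation itself encodes Diophantine solvability (Theorem 5.2).
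- **Undecidability.** In both families, convergence is undecidable and no computable degree bound exists (Corollary 2).

The negative results concern a given description of $W$, with exact coefficient matching. Section 6.4 discusses what adding redundant constraints can repair.

Section 2 sets up the programs. Section 3 treats constant rank. Section 4 encodes Diophantine equations in Lie constraints, and Section 5 derives the lower bounds. Section 6 gives examples and Section 7 concludes. Appendix A proves Theorem 3.1.

## 2 Preliminaries

### 2.1 Notation

LP stands for linear program and SOS for sum of squares. The set $\mathbb N$ contains $0$, and $|\alpha|=\sum_j\alpha_j$. The all-ones vector is $\mathbf 1$. An unlabelled $\nabla$ is the gradient in $x$, and $\mathcal L_{f_0}v=\partial_tv+f_0\cdot\nabla v$. The cone $K\subset\mathbb R^m$ is a product of nonnegative, second-order and positive semidefinite cones, so $K^*=K$.

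### 2.2 Analysis and Control Problems

Let $Y=[0,T]\times X$ with $T>0$, and let $\varnothing\ne X_0\subset X$. We assume:

- **B1.** All data are polynomial. The basic semialgebraic sets $Y$ and $X_0$ have Archimedean descriptions, and $Y$ has nonempty interior.
- **B2.** The set $W(y)$ is nonempty and bounded for every $y\in Y$.
- **B3.** For every $y\in Y$, some $\hat\zeta\in\operatorname{int}K$ satisfies $H(y)^T\hat\zeta=0$.

Assumption B3 is A5′ of [1].

Let $P^*$ be the supremum of
$$p(x(t^*))+\int_0^{t^*}c(t,x(t))^Tw(t)\,dt$$
over $t^*\in[0,T]$ and trajectories of (1) that start in $X_0$ and remain in $X$. *Peak estimation* is the case $c=0$. Running terms are discussed in [1, Appendix F]. Ours is linear in $w$ and needs no lifting.

The auxiliary function LP defines $d^*$ as the infimum of $\gamma$, over $v\in C^1(\mathbb R^{1+n})$, subject to

$$\gamma\ge v(0,\cdot)\ \text{ on }X_0,\qquad v\ge p\ \text{ on }Y,\tag{2}$$

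$$\mathcal L_{f_0}v+(F^T\nabla v+c)^Tw\le0\qquad\forall y\in Y,\ w\in W(y).\tag{3}$$

Integration along trajectories gives $d^*\ge P^*$.

### 2.3 Robust Counterparts

The robust counterpart [1] replaces (3) by

$$\mathcal L_{f_0}v+e^T\zeta\le0,\qquad \zeta\in K\qquad\text{on }Y,\tag{4}$$

$$A^T\zeta+F^T\nabla v+c=0,\qquad G^T\zeta=0.\tag{5}$$

These conditions imply (3), because $\zeta^T(Aw+G\lambda+e)\ge0$.

### 2.4 Sum-of-Squares Approximation

For $k\ge1$, let $d_k$ be the infimum of $\gamma$ over polynomials $v,\zeta$ of degree at most $2k$ such that (5) holds coefficientwise and (2), (4) have weighted SOS certificates. Certificates may have degree $2(k+k_0)$ for a fixed offset $k_0\ge0$, and no result depends on $k_0$. Second-order cones are certified through their arrow matrices. If $X_0$ is a point, its constraint is imposed by evaluation.

An infeasible program has $d_k=+\infty$. Thus $d_k\ge d_{k+1}\ge d^*$. The hierarchy *converges* if $d_k\to d^*$.

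On an Archimedean set, every positive polynomial has a weighted SOS certificate [11], and so does every positive definite polynomial matrix [12]. This gives the following lemma.

**Lemma 2.1.** *Suppose that polynomials $v,\zeta$ satisfy (5), that the inequalities in (2) and (4) are strict, and that $\zeta(Y)\subset\operatorname{int}K$. Then $d_k\le\gamma$ for all large $k$.*

Our constructions use $X=[-1,1]^n$, with $Y$ described by $t(T-t)\ge0$ and $1-x_i^2\ge0$.

**Lemma 2.2.** *On this box, every nonnegative affine function has a certificate of degree 2. If $\deg g\le2k$, then $C+g$ has a certificate of degree $2k$ for all large constants $C$.*

*Proof.* Rescale $t$ to $[-1,1]$. A nonnegative affine function is a nonnegative combination of $1$ and the functions $1\pm y_i=\frac12(1\pm y_i)^2+\frac12(1-y_i^2)$.

For $|\beta|,|\beta'|\le k$, write
$$2(1\pm y^{\beta+\beta'})=(y^\beta\pm y^{\beta'})^2+(1-y^{2\beta})+(1-y^{2\beta'}).$$
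Each $1-y^{2\beta}$ telescopes into squared monomials times factors $1-y_i^2$. Summing over the monomials of $g$ proves the second claim. ∎

## 3 Constant-Rank Descriptions

Under constant rank, the only obstruction to convergence is the linear identity (5).

**Theorem 3.1.** *Assume B1–B3, and let $H=[A\ \ G]$ have constant rank on $Y$.*

1. *If (5) has a polynomial solution $(v,\zeta)$, with no sign conditions imposed, then $d_k\to d^*$.*
2. *Otherwise $d_k=+\infty$ for every $k$.*

*In particular, the hierarchy converges when $c=0$.*

*Proof.* See Appendix A. ∎

**Corollary 1.** *Assume B1, and suppose that $\{u\mid H(y)u+e(y)\in K\}$ is nonempty and bounded for every $y\in Y$. Then the peak estimation hierarchy converges. This covers every polynomial family of nonempty compact polytopes or spectrahedra described without projection variables.*

*Proof.* Assumption B2 is immediate. By boundedness, $H(y)u\in K$ forces $u=0$. Hence $H(y)$ is injective and its range meets $K$ only at $0$. If $\ker H(y)^T$ missed $\operatorname{int}K$, a separating hyperplane would give a nonzero vector in $\operatorname{range}H(y)\cap K$. So B3 holds, and Theorem 3.1 applies. ∎

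**Remark 1.** The hypothesis of [4, Lemma 2.3 and Theorem 3.7] requires constant bounds on each coordinate of $(w,\lambda)$, certified with multipliers in $\mathbb R[y]$. Comparing coefficients gives a polynomial left inverse of $H$, and hence full column rank over $\mathbb C$.

The system $\dot x=w$ with $|(1+x^2)w|\le1$ fails this test. Indeed, $v=x$ has no polynomial multiplier, since (5) requires $1+x^2$ to divide $\partial_xv$. Corollary 1 still gives convergence, because $v$ may be perturbed to meet the divisibility condition.

## 4 Diophantine Lie Constraints

Fix $\Phi\in\mathbb Z[\alpha_1,\dots,\alpha_\nu]$ with $\nu\ge2$ and $\Phi(0)\ne0$. Define
$$D=\min\{|\alpha|\ :\ \alpha\in\mathbb N^\nu,\ \Phi(\alpha)=0\}\in\{1,2,\dots\}\cup\{\infty\}.$$

### 4.1 Linearization

The first step is a standard companion-type construction.

**Lemma 4.1.** *Let $h\ge\max(2,\deg\Phi)$ and $N=\binom{\nu+h-1}{\nu}\ge3$. One can compute $B_1,\dots,B_\nu\in\mathbb Q^{N\times N}$ such that*
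$$u=\textstyle\sum_j\alpha_jB_ju\tag{6}$$
*has a nonzero solution $u$ exactly when $\Phi(\alpha)=0$. In that case it has a solution with first coordinate $1$.*

*Proof.* Index the coordinates by $\beta\in\mathbb N^\nu$ with $|\beta|\le h-1$, listing $\beta=0$ first. For any $\beta\ne0$, let $j(\beta)$ be its first nonzero position, and obtain $\beta'$ by lowering that entry by one. Write $\Phi=\sum_\beta\Phi_\beta\alpha^\beta$. The equations
$$u_\beta=\alpha_{j(\beta)}u_{\beta'}\quad(1\le|\beta|\le h-1),\qquad u_0=-\frac1{\Phi(0)}\sum_{1\le|\beta|\le h}\Phi_\beta\,\alpha_{j(\beta)}u_{\beta'}$$
have the form (6). The first group says $u_\beta=\alpha^\beta u_0$. The last equation then says $\Phi(\alpha)u_0=0$. ∎

From now on the coordinates of $u$ are numbered $1,\dots,N$.

### 4.2 Encoding in a Gradient

Introduce states $\xi\in\mathbb R^\nu$ and $z\in\mathbb R^N$. Set $L=1+\nu(N+1)$ and partition the input as
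$$w=(w_0,a,b,w')\in\mathbb R\times\mathbb R^\nu\times\mathbb R^N\times\mathbb R^{(\nu-1)N}.$$
Let $\iota_0\in\mathbb R^L$ and $\iota_1\in\mathbb R^N$ be the first unit vectors.

Define an $L\times L$ matrix $M(\xi,z)$ by listing the entries of $Mw$:
$$0,\qquad \tau\big(z_ia_j+\xi_j(B_j^Tb)_i\big)\ \ (i\le N,\ j\le\nu),\qquad \tau(\xi_j-1)w_0\ \ (j\le\nu).$$
The entries of $M$ are affine, and $M^T\iota_0=0$. Choose a rational $\tau>0$ so that all absolute row and column sums of $M$ are at most $1$ on $[-1,1]^{\nu+N}$.

For polynomials $V,\kappa$ and a polynomial vector $\eta$ in $(\xi,z)$, consider the identity
$$\nabla_\xi V\cdot a+\nabla_zV\cdot(b+w_0\iota_1)+\kappa w_0=\eta^TMw\qquad\text{for all }\xi,z,w.\tag{7}$$

**Lemma 4.2.**

1. *If (7) holds, then $V(\xi,0)$ is constant. If also $\kappa(\mathbf 1,0)\ne0$, then $D<\infty$ and $\deg V\ge D+1$.*
2. *If $D<\infty$, then (7) has a solution with $\kappa=1$, $\deg\eta\le D-1$, and $V=-\xi^\alpha u^Tz$, where $|\alpha|=D$ and $u$ is constant.*

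*Proof.* Absorb $\tau$ into $\eta$. Let $\eta_j=(\eta_{ij})_{i\le N}$ be the multipliers of the second group of rows, and let $\eta'_j$ be those of the third. Comparing the coefficients of $a$, $b$ and $w_0$ shows that (7) is equivalent to
$$\partial_{\xi_j}V=z^T\eta_j,\qquad \nabla_zV=\sum_j\xi_jB_j\eta_j,\qquad \partial_{z_1}V+\kappa=\sum_j(\xi_j-1)\eta_j'.\tag{8}$$

*Part 1.* Setting $z=0$ in the first equation shows that $V(\xi,0)$ is constant. Put $U(\xi)=\nabla_zV(\xi,0)$. Differentiating the first equation in $z$ at $z=0$ gives $\eta_j(\xi,0)=\partial_{\xi_j}U$. The second equation becomes
$$U=\textstyle\sum_jB_j\,\xi_j\partial_{\xi_j}U.$$
Since $\xi_j\partial_{\xi_j}\xi^\alpha=\alpha_j\xi^\alpha$, the coefficient vector of $\xi^\alpha$ in $U$ solves (6). Every exponent occurring in $U$ is therefore a zero of $\Phi$.

The third equation gives $U_1(\mathbf 1)=-\kappa(\mathbf 1,0)$. If this value is nonzero, then $U\ne0$, so $\deg V\ge\deg U+1\ge D+1$.

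*Part 2.* Take a zero $\alpha$ with $|\alpha|=D$ and a solution $u$ of (6) with $u_1=1$. Then $V=-\xi^\alpha u^Tz$ and $\eta_j=-u\,\partial_{\xi_j}\xi^\alpha$ satisfy the first two equations of (8). The left side of the third is $1-\xi^\alpha$, which vanishes at $\xi=\mathbf 1$. Its Taylor expansion there supplies $\eta_j'$ of degree at most $D-1$. ∎

## 5 Degree Lower Bounds

Both constructions use $X=[-1,1]^n$, $X_0=\{0\}$ and $T=1/4$. Fix a rational $\delta\in(0,1/8]$, add a scalar state $r$, and set
$$\rho=1+\delta r,\qquad A_\delta=\begin{bmatrix}\rho I\\-\rho I+\delta M\end{bmatrix}.$$

On $X$, each row of $A_\delta$ is within $2\delta$ in $\ell_1$ norm of the corresponding row of $[I;-I]$. Hence $W_\delta(x)=\{w\mid A_\delta w+\mathbf 1\ge0\}$ satisfies
$$\tfrac1{1+2\delta}[-1,1]^L\ \subset\ W_\delta(x)\ \subset\ \tfrac1{1-2\delta}[-1,1]^L.\tag{9}$$

For a multiplier split into blocks $(\zeta^+,\zeta^-)$,
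$$A_\delta^T(\zeta^+,\zeta^-)=\rho(\zeta^+-\zeta^-)+\delta M^T\zeta^-.\tag{10}$$
In particular, the affine vector $\hat\zeta=(\rho\mathbf 1-\delta M^T\mathbf 1,\ \rho\mathbf 1)$ satisfies $A_\delta^T\hat\zeta=0$. Its entries are at least $3/4$ on $X$.

### 5.1 Running Reward over a Perturbed Box

Let $x=(\xi,z,r)$, and consider
$$\dot\xi=a,\quad \dot z=b+w_0\iota_1,\quad \dot r=w_1',\qquad w\in W_\delta(x),\qquad p=0,\quad c=\iota_0.\tag{11}$$
The task is to maximize $\int w_0\,dt$.

There are no projection variables. Assumptions B1–B3 hold, $w=0$ is a Slater point, and $A_\delta$ has full column rank on $X$ by (9). Since $\|\dot x\|_\infty\le8/3$, no trajectory reaches $\partial X$. The function $v=2(T-t)$ satisfies (2) and (3) with $\gamma=1/2$, so $0\le d^*\le1/2$.

**Theorem 5.1.** *For problem (11), $d_k$ is finite if and only if $2k\ge D+1$. The hierarchy converges if and only if $D<\infty$.*

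*Proof.* Let $(v,\zeta)$ be feasible at order $k$. As (5) is a polynomial identity, it also holds at $t=0$, $r=-1/\delta$, where $\rho=0$. By (10), it yields (7) with $\kappa=1$, where $V$ and $\eta$ are the restrictions of $v$ and $-\delta\zeta^-$. Lemma 4.2 gives $2k\ge D+1$.

Conversely, let $2k\ge D+1$ and take $V,\eta$ from Lemma 4.2(2). Set
$$\zeta=C_1\hat\zeta-\delta^{-1}(\eta,\eta),\qquad v=V-C_2t+C_3.$$
These polynomials have degree at most $2k$ and satisfy (5) by (10). We apply Lemma 2.2 three times:

- Each entry of $\hat\zeta-\frac34\mathbf 1$ has a certificate of degree 2. So each entry of $\zeta$ has one of degree $2k$ when $C_1$ is large.
- A large $C_2$ then certifies $C_2-\mathbf 1^T\zeta\ge0$, which is the inequality in (4).
- A large $C_3$ then certifies $v\ge0$.

Hence $d_k$ is finite. Convergence for $D<\infty$ follows from Theorem 3.1. ∎

**Remark 2.** The delay is caused by eliminating the input. Two constraints of $W_\delta$ are $g_\pm=1\pm\rho w_0\ge0$, and
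$$4(2-w_0)=(2-w_0)^2+2g_-^2g_++2g_+^2g_-+(4\rho^2-1)w_0^2.$$
The factor $4\rho^2-1=(3+8\delta r)+(2\delta r)^2$ has a certificate of degree 2. Thus $v=2(T-t)$ has a certificate of degree 6 in $(t,x,w)$, for every $\Phi$.

### 5.2 Peak Estimation with One Projection Variable

Storing the reward of (11) in a new state gives a peak estimation problem, whose hierarchy converges by Corollary 1. One projection variable brings the obstruction back.

Let $x=(\xi,z,r,s)$, add a scalar input $\omega$, and write $\pi=z_1z_2\cdots z_N$. Consider
$$\dot\xi=a,\quad\dot z=b+w_0\iota_1,\quad\dot r=\omega,\quad\dot s=w_0,\qquad p=s,\quad c=0,\tag{12}$$
with the input constraints
$$A_\delta w+\rho\mathbf 1\ge0,\tag{13}$$
$$\exists\lambda\in\mathbb R:\qquad 1\pm(\omega-\pi\lambda)\ge0,\qquad 1\pm z_i^2\lambda\ge0\quad(i\le N).\tag{14}$$

The input set is the polytope $\rho W_\delta(x)\times[-1-\vartheta,1+\vartheta]$, where $\vartheta(z)=|\pi|/\|z\|_\infty^2$ and $\vartheta(0)=0$. Since $N\ge3$, the function $\vartheta$ is continuous and at most $\|z\|_\infty$ on $X$.

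The origin is a Slater point, and the vector $(\hat\zeta,\mathbf 1)$ verifies B3. Since $\|\dot x\|_\infty\le3$, no trajectory reaches $\partial X$. On $X$, the rank of $H$ is $L+2$ when $z\ne0$ and $L+1$ when $z=0$.

**Theorem 5.2.** *Problem (12)–(14) has the following properties.*

1. *$P^*=d^*=1/4$. This value is attained in (2), (4), (5) by an affine $v$ and a rational $\zeta$ with no poles on $Y$.*
2. *If $2k\le D$, then $d_k=1=\max_Xp$. In particular, $d_k=1$ for all $k$ when $D=\infty$.*
3. *If $D<\infty$, then $d_k\to1/4$.*

*Proof. Part 1.* The input $w=\iota_0$, $\omega=0$ is admissible, because the first row of $M$ is zero and $\rho-\delta>0$. It reaches $s=T$, so $P^*\ge1/4$.

Take $v=s+T-t$. Let $\zeta^\star$ have block $\zeta^-=\iota_0/\rho$, with all other entries zero. Equation (10) and $M^T\iota_0=0$ give (5). Moreover $\partial_tv+e^T\zeta^\star=-1+1=0$. Hence $d^*\le1/4$.

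*Part 2.* The choice $v=\gamma=1$, $\zeta=0$ gives $d_k\le1$.

Now take any feasible point of order $k$. Let $\mu_0,\dots,\mu_N$ be the differences between the multipliers of the $+$ and $-$ rows of (14). The $\omega$ and $\lambda$ components of (5) are
$$\mu_0=-\partial_rv,\qquad \pi\mu_0=\textstyle\sum_iz_i^2\mu_i.\tag{15}$$
View the second identity as a polynomial identity in $z$. The monomial $\pi$ cannot occur on its right side. Therefore $\mu_0$, and hence $\partial_rv$, vanishes on $z=0$.

Next fix $t=0$, $r=-1/\delta$ and any $s$. The $w$ components of (5) give (7), where $V$ and $\kappa$ are the restrictions of $v$ and $\partial_sv$. Since $\deg V\le2k\le D$, Lemma 4.2 shows that $V(\xi,0)$ is constant and $\kappa(\mathbf 1,0)=0$.

Consider the restriction of $v$ to $t=0$, $z=0$. It is independent of $r$, so it may be evaluated at $r=-1/\delta$. It is therefore independent of $\xi$, so it may be evaluated at $\xi=\mathbf 1$, where its $s$-derivative vanishes. The restriction is thus constant. At the point of $X$ with $s=1$ and all other coordinates zero, it is at least $p=1$. Hence $\gamma\ge v(0,0)\ge1$.

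*Part 3.* Take $V=-\xi^\alpha u^Tz$ and $\eta$ from Lemma 4.2(2). For $j\ge1$ define
$$\chi_j=(-\delta r)^j,\qquad\theta_j=(1-\chi_j)/\rho.$$
Both are polynomials. Uniformly on $X$ we have $\chi_j\to0$, $\chi_j'\to0$ and $\theta_j\to1/\rho$.

Fix $\varepsilon>0$ and put
$$v_j=s+\chi_jV+(1+\varepsilon)(T-t)+\varepsilon.$$
By (7), the $w$ components of $F^T\nabla v_j$ equal $(1-\chi_j)\iota_0+\chi_jM^T\eta$. By (10), they are cancelled by assigning to (13) the multiplier
$$(0,\theta_j\iota_0)-\delta^{-1}\chi_j(\eta,\eta).$$
The polynomials
$$\mu_0=-\chi_j'V,\qquad\mu_i=\chi_j'\,\xi^\alpha u_i\,\pi/z_i$$
solve (15). Assign $\pm\mu_i/2$ to the corresponding rows of (14). The resulting polynomial vector $\zeta_j$ satisfies (5) with $v_j$, and $\zeta_j\to\zeta^\star$ uniformly on $Y$.

Choose $\varepsilon'>0$ with $\varepsilon'e^T(\hat\zeta,\mathbf 1)\le\varepsilon/2$ on $Y$. The vector $\zeta_j+\varepsilon'(\hat\zeta,\mathbf 1)$ still satisfies (5). For large $j$ it is strictly positive, the inequality in (4) is strict, and $v_j>p$ on $Y$. Lemma 2.1 gives
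$$\lim_kd_k\le(1+\varepsilon)T+2\varepsilon.$$
Letting $\varepsilon\to0$ completes the proof. ∎

### 5.3 Undecidability

**Corollary 2.** *For each rational $\delta\in(0,1/8]$, the following statements hold for instances with rational coefficients, fixed dimensions and bounded data degree.*

1. *No algorithm decides whether the hierarchy of (11) converges or is infeasible at every order.*
2. *No algorithm decides whether the hierarchy of (12)–(14) has limit $1/4$ or $1$.*
3. *No total computable function of the data bounds, over the convergent instances, the first order with $d_k<\infty$ for (11), or the first order with $d_k<1$ for (12)–(14).*

*Proof.* The Davis–Putnam–Robinson–Matiyasevich theorem [13] gives an integer polynomial $\Psi$ for which
$$\{\ell\in\mathbb N\mid\exists\alpha\in\mathbb N^{\nu-1}:\ \Psi(\ell,\alpha)=0\}$$
is undecidable. Apply the constructions to
$$\Phi_\ell=\Psi(\ell,\alpha_1,\dots,\alpha_{\nu-1})^2+(\alpha_\nu-1)^2.$$
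Then $\Phi_\ell(0)\ne0$, and $\nu$ and $h$ can be chosen independently of $\ell$. The data are computable from $\ell$, and $D<\infty$ exactly when $\ell$ lies in the undecidable set. Theorems 5.1 and 5.2 give parts 1 and 2.

A computable order bound $k$ would allow us to decide whether $D<\infty$ by testing all $|\alpha|\le2k$. This proves part 3. ∎

## 6 Examples

### 6.1 Pell System

Take $\Phi=1+\alpha_1^2-61\alpha_2^2$, so that $\nu=2$, $N=3$ and $L=9$. The classical least solution of this negative Pell equation is $(29718,3805)$, which gives $D=33523$.

Problem (11) has six states and first becomes feasible at order $16762$, however small $\delta>0$ is. At $\delta=0$ it is feasible at order 1. Problem (12)–(14) has seven states and returns the bound $1$ through order $16761$, although its hierarchy converges to $1/4$.

### 6.2 Planar System

Two states already suffice for infeasibility at every order. On $X=[-1,1]^2$, take
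$$\dot x=w,\qquad(1+\delta\|x\|_2^2)\,|w_i|\le1\quad(i=1,2),\qquad c=(-x_2,x_1).$$
Here $A$ has full column rank on all of $\mathbb R^2$.

Identity (5) forces $\nabla v=(x_2,-x_1)$ on the complex circle $x(\phi)=\mathrm i\,\delta^{-1/2}(\cos\phi,\sin\phi)$. Along this circle, $\frac{d}{d\phi}v(0,x(\phi))=1/\delta$. This is impossible for a periodic function, so $d_k=+\infty$ for all $k$.

### 6.3 Continuous Multipliers

The continuous-selection assertion of [1, Theorem 3.2] is stated under A1′–A5′ alone. It needs an additional hypothesis, such as constant rank.

Take (14) with $N=2$ and parameter $z\in[-1,1]^2$. Assumptions A1′–A5′ hold, and $\omega<3$ on every input set. Multipliers for this inequality must satisfy
$$z_1z_2+z_1^2\mu_1+z_2^2\mu_2=0.$$
If they are continuous, the coordinate axes give $\mu_1(0)=\mu_2(0)=0$. The diagonal gives $\mu_1(0)+\mu_2(0)=-1$, a contradiction.

### 6.4 Redundant Input Bounds

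Appending the redundant inequalities $|w_\ell|\le2$ to (11) makes (5) solvable, and restores convergence by Theorem 3.1.

Input bounds need not restore convergence when the rank varies. Take states $(z,r)\in[-1,1]^4$ with $\dot z=0$, $\dot r=\omega$, $p=r$, $c=0$, $X_0=\{0\}$ and $T=1/4$. Use (14) with $N=3$, together with the redundant bound $|\omega|\le2$. The functions
$$v=r+(T-t)\big(1+\varepsilon+\|z\|_2^2/(4\varepsilon)\big),\qquad\varepsilon>0,$$
and the input $\omega=1$ show that $P^*=d^*=1/4$.

For polynomial multipliers, the second identity of (15) still forces $\mu_0=0$ on $z=0$. There the rows $2\pm\omega\ge0$ alone must cancel $\partial_rv$, so (4) implies $\partial_tv+2|\partial_rv|\le0$. Integrating along $z=0$, $r=2t$ gives $d_k\ge1/2$ for every $k$.

## 7 Conclusion

Under B1–B3, the constant-matrix assumption of [1] can be weakened to constant rank for peak estimation. Once a linear input reward or a rank drop is allowed, no algorithmically checkable condition characterizes convergence, and no computable degree bound holds over the convergent instances.

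Theorem 3.1 suggests two safeguards for constant-rank descriptions: store the running reward in a state, or append valid constant bounds on the input. The smallest state dimension in which convergence is undecidable remains to be determined.

## Appendix A: Polynomial Approximation under Constant Rank

This appendix proves Theorem 3.1. Part 2 is immediate, and $(v,\zeta)=(0,0)$ solves (5) when $c=0$. It remains to prove part 1.

Write $g_v=(F^T\nabla v+c,\ 0)\in\mathbb R^{L+q}$, so that (5) reads $H^T\zeta+g_v=0$. Let $(v_0,\zeta_0)$ be a polynomial solution.

Take any $(\gamma,v)$ feasible for (2) and (3). If none exists, then $d_k=d^*=+\infty$. Replace $v$ by $v+\varepsilon(1+T-t)$ and $\gamma$ by $\gamma+\varepsilon(2+T)$, so that all inequalities hold with margin $\varepsilon>0$. It suffices to show that $d_k\le\gamma$ for large $k$.

### A.1 A Polynomial Generalized Inverse

If $(w,\lambda)\in\ker H(y)$, then $W(y)$ is invariant under translation by multiples of $w$. By B2, $w=0$. Hence
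$$\mathbb R^L\times\{0\}\subset\operatorname{range}H(y)^T\qquad\forall y\in Y.\tag{16}$$

We use the construction of [14]. Let $R$ be the rank of $H$ on $Y$, and put $S=H^TH$. On $Y$, the characteristic polynomial of $S$ in the variable $\Lambda$ is
$$\Lambda^{L+q-R}(\Lambda^R+\sigma_1\Lambda^{R-1}+\dots+\sigma_R),$$
where the $\sigma_i$ are polynomials in $y$ and $\sigma_R$ has no zero on $Y$. With $\sigma_0=1$, set
$$\Delta=-\sigma_R,\qquad Q=H\sum_{i=0}^{R-1}\sigma_iS^{R-1-i}.$$
Diagonalizing $S(y)$ gives
$$H(y)^TQ(y)\,g=\Delta(y)\,g\qquad\forall y\in Y,\ g\in\operatorname{range}H(y)^T.\tag{17}$$

### A.2 Continuity of Multipliers

Fix $\bar y\in Y$. By (16), the affine space $\{\zeta\mid H^T\zeta+g_v=0\}$ at $\bar y$ is nonempty. Adding a large multiple of the vector in B3 shows that it meets $\operatorname{int}K$.

Minimizing $e^T\zeta$ over its intersection with $K$ is therefore a strictly feasible conic program. The program is bounded below because $W(\bar y)\ne\varnothing$. By conic duality [15], its infimum equals
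$$\sup_{w\in W(\bar y)}(F^T\nabla v+c)^Tw.$$
Feasible points in $\operatorname{int}K$ are dense in the feasible set. So some $\bar\zeta\in\operatorname{int}K$ satisfies (5) and the strict form of (4) at $\bar y$.

The continuous function
$$y\mapsto\bar\zeta-\Delta^{-1}Q\,(H^T\bar\zeta+g_v)$$
equals $\bar\zeta$ at $\bar y$, and satisfies (5) throughout $Y$ by (16) and (17). Near $\bar y$ it lies in $\operatorname{int}K$ and satisfies (4) strictly. All these conditions are convex in $\zeta$. A finite partition of unity therefore gives a continuous $\zeta^c:Y\to\operatorname{int}K$ satisfying (5) and the strict form of (4) on $Y$.

### A.3 Joint Polynomial Approximation

The function $(v-v_0)/\Delta^2$ is $C^1$ near the compact set $Y$. Choose polynomials $\varphi_j$ converging to it uniformly on $Y$, together with their first derivatives. Also choose polynomial vectors $\psi_j$ converging uniformly on $Y$ to $(\zeta^c-\zeta_0)/\Delta$. For $j\ge1$, define the polynomials
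$$v_j=v_0+\Delta^2\varphi_j,\qquad h_j=\big(F^T(2\varphi_j\nabla\Delta+\Delta\nabla\varphi_j),\ 0\big),$$
$$\zeta_j=\zeta_0+\Delta\psi_j-Q(H^T\psi_j+h_j).$$

Then $g_{v_j}=g_{v_0}+\Delta h_j$. By (16) and (17),
$$H^T\zeta_j=-g_{v_0}+\Delta H^T\psi_j-\Delta(H^T\psi_j+h_j)=-g_{v_j}\qquad\text{on }Y.$$
Since $Y$ has nonempty interior, this is a polynomial identity.

The functions $v_j$ and their first derivatives converge uniformly on $Y$ to those of $v$. Moreover,
$$\Delta(H^T\psi_j+h_j)\ \longrightarrow\ H^T(\zeta^c-\zeta_0)+g_v-g_{v_0}=0$$
uniformly on $Y$. As $|\Delta|$ is bounded away from zero there, $\zeta_j\to\zeta^c$ uniformly.

For large $j$, the triple $(\gamma,v_j,\zeta_j)$ satisfies the hypotheses of Lemma 2.1. Hence $d_k\le\gamma$ for all large $k$, which proves Theorem 3.1. ∎
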